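# Tight and nearly tight approximation of weighted vertex-stabilizers

Claude

*Autonomous unpublished manuscript*

**Abstract** A graph is *stable* if no two of its inessential vertices are adjacent. These are the graphs on which cooperative matching games and network bargaining games have stable outcomes. Ahmadian, Hosseinzadeh and Sanità studied how to stabilize a vertex-weighted graph by blocking players. They gave a 2-approximation algorithm for maximizing the weight of the remaining players, and a $(\gamma+1)$-approximation algorithm for minimizing the weight of the blocked ones, where $\gamma$ is the size of the Tutte-set. We improve both factors and prove lower bounds for both problems. For the maximization problem we give a $4/3$-approximation algorithm, and show that no smaller constant is possible unless P = NP. For the minimization problem on $n$ vertices we obtain, for every fixed $c>0$, the factor $\max\{1,\gamma/(c\log n)\}$ in deterministic polynomial time. Assuming the Exponential Time Hypothesis, we rule out the factor $\gamma/2^{c'(\log\log\gamma)^4}$ for some constant $c'$.

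**Mathematics Subject Classification** 05C70 · 68Q17 · 68W25 · 90C27 · 91A12

## 1 Introduction

In many games played on a network, the existence of a good outcome depends only on the matching structure of the network. Two examples are the *cooperative matching games* of Shapley and Shubik [20] and the *network bargaining games* of Kleinberg and Tardos [15]. In both, the players are the vertices of a graph $G=(V,E)$, each edge is a possible deal of unit value, and the players share the value $\nu(G)$ of a maximum matching.

A vertex is *essential* if every maximum matching covers it, and *inessential* otherwise. The graph is *stable* if its inessential vertices form an independent set. Either game has an outcome from which nobody wants to deviate exactly when $G$ is stable [7,15]. When it is not, one may try to block some players. A set $S\subseteq V$ is a *vertex-stabilizer* if $G\setminus S$ is stable.

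A vertex-stabilizer of minimum cardinality can be found in polynomial time [1,13]. For players of unequal importance, Ahmadian, Hosseinzadeh and Sanità [1] introduced two problems. The input to each is a graph with rational weights $w_v\ge0$ on its vertices.

**Min-weight vertex-stabilizer:** *Among all vertex-stabilizers $S$, minimize $w(S)$.*

**Max-weight vertex-stabilizer:** *Among all vertex-stabilizers $S$, maximize $w(V\setminus S)$.*

They proved that both problems are NP-hard, and approximated them within factors $\gamma+1$ and $2$, respectively. Here $\gamma$ is the size of the *Tutte-set*, which consists of the essential vertices that have an inessential neighbor. To our knowledge, these are the best published guarantees. The linear program behind them has integrality gaps $\Omega(\gamma)$ and at least $3/2$ [1], which leaves open what other methods can achieve. Throughout, $n=|V|$ and logarithms are in base 2.

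**Our results and techniques** We determine the approximation threshold of the max-weight problem. There is a $4/3$-approximation algorithm (Theorem 1), and every smaller constant is NP-hard to achieve (Theorem 3). More generally, for each odd $g\ge3$, the threshold on graphs with no odd cycle shorter than $g$ is exactly $1+1/g$. The algorithm is elementary. Its gain comes from counting the weight of the vertices that disappear when the problem is reduced to a bipartite graph.

For the min-weight problem we give, for every positive integer $t$, a deterministic algorithm with factor $\max\{1,\gamma/t\}$ whose running time is $2^{O(t)}$ times a polynomial (Theorem 2). Taking $t=\lceil c\log n\rceil$ gives a polynomial-time algorithm that beats the integrality gap by a logarithmic factor. The algorithm uses minimum cuts to isolate a set of candidates in which an optimal solution is sparse, and then discards most candidates in blocks.

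The most technical part of the paper shows that little more can be saved (Theorem 4). Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm achieves the factor $\gamma/2^{c'(\log\log\gamma)^4}$, for some constant $c'$. If NP has no quasi-polynomial-time algorithms, the factor $\gamma/2^{(\log\gamma)^\varepsilon}$ is impossible for every $\varepsilon>0$. Both bounds also hold with $n$ in place of $\gamma$. We first build a bipartite gadget that has a small violator of Hall's condition if and only if a given graph is 3-colorable. We then stack such gadgets along expanders, until the cost of cheating is almost the size of the whole instance.

All our lower bounds use only two distinct weights. For the min-weight problem they need stronger assumptions than P ≠ NP, and we leave open where the best possible saving lies between $\log\gamma$ and $2^{O((\log\log\gamma)^4)}$.

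**Related works** Stabilization by edge removal was studied by Bock et al. [6], and further operations by Ito et al. [13]. Koh and Sanità [16] compute minimum-cardinality vertex-stabilizers when the *edges* have weights. Gerstbrein, Sanità and Verberk [10] prove $n^{1-\varepsilon}$-inapproximability in a more general model in which players have capacities. Here all deals have unit value and all capacities are one.

The closest analogue of our min-weight results concerns the nearest codeword problem. There, a logarithmic saving over the linear factor was obtained by Berman and Karpinski [5] by random sampling, and, in terms of the block length, by Alon, Panigrahy and Yekhanin [2] by enumerating blocks. We borrow the enumeration of blocks. Song recently proved that this problem is NP-hard to approximate within $N^{1-\varepsilon}$, where $N$ is the block length (see [9]). That reduction relies on linear equations with prescribed coefficients, and we do not use it.

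Our gadget combines axis-parallel testing of multilinear extensions, which goes back to Babai, Fortnow and Lund [4], with the lossless expanders of Kalev and Ta-Shma [14]. Dispersers were used to obtain almost linear gaps by Umans [21], and expanders already appear in the integrality gap example of [1]. The set system in the proof of Theorem 3 is of the kind used in reductions to set cover [8].

## 2 Reformulation in bipartite graphs

Let $(B,C,D)$ be the Edmonds–Gallai decomposition of $G$: the set $B$ contains the inessential vertices, $C$ is the Tutte-set, and $D$ is the rest. The components of $G[B]$ are factor-critical [19]. In particular, every non-singleton component contains an odd cycle.

Following [1], delete $D$ and the edges inside $C$. Then shrink each non-singleton component of $G[B]$ to a *pseudonode*, which represents a lightest vertex of the component and has its weight. The result is a bipartite graph $G_b$ with sides $C$ and $\tilde B=B_1\cup B_2$, where $B_1$ contains the pseudonodes and $B_2$ the singletons. A set $Z\subseteq\tilde B$ is an *essentializer* if every vertex of $B_1\setminus Z$ is essential in $G_b\setminus Z$.

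**Lemma 1** [1] *The minimum weight of a vertex-stabilizer of $G$ equals the minimum weight of an essentializer. Every essentializer can be turned in polynomial time into a vertex-stabilizer of no larger weight.*

*Proof* By [1, Lemma 6], an optimal vertex-stabilizer, which we may take to be inclusion-wise minimal, corresponds to an essentializer of the same weight. The same lemma shows that an essentializer $Z$ with $\nu(G_b\setminus Z)=\nu(G_b)$ corresponds to a vertex-stabilizer of the same weight.

If $\nu(G_b\setminus Z)<\nu(G_b)$, an augmenting path gives a vertex $v\in Z$ whose return increases the matching number. After its return, $v$ is essential and all essential vertices remain so. We repeat this until equality holds. □

We write $N(X)$ for the set of neighbors of $X$ in the bipartite graph under discussion. A set $Y$ is *matchable into* $X$ if some matching joins every vertex of $Y$ to a vertex of $X$.

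**Lemma 2** *A set $Z\subseteq\tilde B$ is an essentializer if and only if there is a set $X\subseteq C$ such that $B_1\setminus Z\subseteq N(X)$ and $N(X)\setminus Z$ is matchable into $X$.*

*Proof* Suppose that $X$ exists, and put $Y=N(X)\setminus Z$ and $\nu'=\nu(G_b\setminus(Z\cup X\cup Y))$. Every edge of $G_b\setminus Z$ that meets $X$ also meets $Y$. Hence a matching of $G_b\setminus Z$ that covers $j$ vertices of $Y$ has at most $j+\nu'$ edges. Since $|Y|+\nu'$ is attained, all vertices of $Y$ are essential.

Conversely, let $Z$ be an essentializer. Let $Y$ be the set of vertices of $\tilde B\setminus Z$ that are essential in $G_b\setminus Z$, and let $X$ be the set of their partners in a maximum matching of this graph. Suppose that $u\in X$, with partner $y$, has a neighbor $v\notin Z\cup Y$. There is an even alternating path, possibly trivial, from an exposed vertex to $v$. This path either passes through $y$ or can be extended through $u$ to $y$. In both cases $y$ is inessential, a contradiction. So $N(X)\setminus Z=Y$. □

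We call $X$ a *witness* for $Z$. A witness for $Z$ is also a witness for every superset of $Z$ in $\tilde B$. The next lemma lets us prescribe $G_b$ in our reductions.

**Lemma 3** *Take a bipartite graph with sides $\tilde B$ and $C$ such that $|N(X)|>|X|$ for all nonempty $X\subseteq C$. Form $G$ by attaching an odd cycle, otherwise made of new vertices, to each vertex of a set $B_1\subseteq\tilde B$. Then $C$ is the Tutte-set of $G$, and $G_b$ is the given bipartite graph, with pseudonodes $B_1$.*

*Proof* The graph $G\setminus C$ has $|\tilde B|$ components, all odd. So every matching exposes at least $|\tilde B|-|C|$ vertices, and more if it exposes a vertex of $C$. By Hall's theorem, $C$ can be matched into $\tilde B$ while avoiding any prescribed vertex of $\tilde B$. Adding near-perfect matchings of the cycles attains the bound, and can expose any prescribed vertex outside $C$. Thus the inessential vertices are exactly those outside $C$. □

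## 3 Approximation algorithms

### 3.1 Approximation algorithm for max-weight vertex-stabilizer

**Algorithm 1**

1. Compute a maximum-weight set $Y\subseteq\tilde B$ that is matchable into $C$.
2. Let $Z$ be the lighter of $B_1$ and $\tilde B\setminus Y$. Return the vertex-stabilizer obtained from $Z$ by Lemma 1.

**Theorem 1** *Algorithm 1 is a polynomial-time $4/3$-approximation algorithm for the max-weight vertex-stabilizer problem. If $g\ge3$ is odd and $G$ has no odd cycle shorter than $g$, its factor is $1+1/g$.*

*Proof* It suffices to prove the second statement. Step 1 is a weighted bipartite matching problem. Both sets in step 2 are essentializers, with witnesses $\emptyset$ and $C$.

Put $K=w(V)-w(\tilde B)$. Every non-singleton component of $G[B]$ has at least $g$ vertices, and its pseudonode has the smallest of their weights. Therefore $K\ge(g-1)w(B_1)$.

Let $Z^*$ be a minimum-weight essentializer, and put $a=w(B_1\setminus Z^*)$ and $b=w(B_2)$. By Lemma 1, the optimal value is at most $K+a+b$. The set $B_1\setminus Z^*$ is matchable into $C$, so $w(Y)\ge a$. Hence the algorithm keeps weight at least
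$$K+\max\{a,b\}\ \ge\ g\min\{a,b\},$$
and it falls short of the optimum by at most $\min\{a,b\}$. □

### 3.2 Approximation algorithm for min-weight vertex-stabilizer

Fix a minimum-weight essentializer $Z^*$, of weight $\mathrm{opt}$, and a witness $X^*$ for it. Vertices outside $B_1\cup N(X^*)$ can be dropped from $Z^*$, so we may assume
$$B_1\setminus N(X^*)\ \subseteq\ Z^*\ \subseteq\ B_1\cup N(X^*). \tag{1}$$

We look for a light superset of $Z^*$ with a recursive procedure. Its state consists of a set $R\subseteq C$ and three disjoint sets $H,U,P\subseteq\tilde B$. Informally, $R$ and $H$ hold the undecided vertices, $U$ the vertices not yet examined, and $P$ those we have agreed to pay for. The parameters are a positive integer $t$ and an estimate $\Lambda>0$ of $\mathrm{opt}$. The first call is $\mathrm{Search}(C,\emptyset,\tilde B,\emptyset)$.

**Algorithm 2** $\mathrm{Search}(R,H,U,P)$

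1. Set $r:=|R|+|H|$. **If** $r\le4t$, do the following for every $X\subseteq R$, and then return. Let $A:=N(X)\cap U$, and let $A'$ consist of the $\min\{|X|,|A|\}$ heaviest vertices of $A$. For every $T\subseteq H\cup A'$, record the candidate
$$P\cup T\cup(A\setminus A')\cup\big((B_1\cap U)\setminus A\big).$$
2. Set $k:=\lceil t\sqrt{r/\gamma}\,\rceil$, $\tau:=\Lambda/k$ and $w^\tau_v:=\min\{w_v,\tau\}$. Find $X_0\subseteq R$ minimizing $w^\tau(N(X_0)\cap U)-2\tau|X_0|$. Remove $X_0$ from $R$, and move $N(X_0)\cap U$ from $U$ to $H$.
3. Move every vertex of $H$ of weight at most $\tau$ to $P$.
4. Split $R\cup H$ into $8k$ groups, possibly empty, whose sizes differ by at most one. **For** every union $I$ of $k$ groups, call $\mathrm{Search}(R\cap I,H\cap I,U,P)$.

Step 2 is a minimum cut computation. Join a source to each vertex of $R$ with capacity $2\tau$, direct the edges from $R$ to $U$ with infinite capacity, and join each $v\in U$ to a sink with capacity $w^\tau_v$.

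**Lemma 4** *Algorithm 2 runs in time $2^{O(t)}$ times a polynomial in the input size. In every call, $w(P)\le7\Lambda\gamma/t$.*

*Proof* Consider a call with $4t<r\le\gamma$, so that $k\le t$. Comparing $X_0$ with the empty set shows that the vertices entering $H$ in step 2 have total $w^\tau$-weight at most $2\tau|X_0|$. At most $2|X_0|$ of them stay in $H$ after step 3, so at that point $|R|+|H|\le2r$. Each recursive call therefore has size at most
$$k\Big(\frac{2r}{8k}+1\Big)\le\frac r4+t<\frac r2 .$$
Thus $r\le\gamma2^{-i}$ at depth $i$.

In step 3, the new vertices of $H$ add at most $2\tau|X_0|$ to $w(P)$, and the old ones add at most $\tau$ each. The increase at depth $i$ is at most
$$2\tau r\le 2\Lambda\sqrt{r\gamma}/t\le 2^{1-i/2}\Lambda\gamma/t .$$
Since $\sum_{i\ge0}2^{-i/2}<3.5$, the bound on $w(P)$ follows.

A call at depth $i$ has at most $2^{8(t2^{-i/2}+1)}$ children, and the depth is at most $1+\log\gamma$. So there are $2^{O(t)}\gamma^{O(1)}$ calls. Each records at most $2^{8t}$ candidates. □

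Call a state *faithful* if $Z^*\subseteq P\cup H\cup U$ and no vertex of $X^*\setminus R$ has a neighbor in $U$. The initial state is faithful. In a faithful state,
$$(N(X^*\cap R)\cap U)\setminus Z^*\ \text{ is matchable into }\ X^*\cap R. \tag{2}$$
Indeed, this set is matchable into $X^*$, and all its neighbors in $X^*$ lie in $R$.

**Lemma 5** *If $\mathrm{opt}\le\Lambda$, some recorded candidate contains $Z^*$ and has weight at most $2\,\mathrm{opt}+7\Lambda\gamma/t$.*

*Proof* We first show that a faithful call with $r>4t$ has a faithful child. Steps 2 and 3 preserve faithfulness. Consider the state after step 3, and put $X_1=X^*\cap R$. Adding $X_1$ to $X_0$ could not have improved the objective in step 2. Together with (2), this gives
$$2\tau|X_1|\ \le\ w^\tau(N(X_1)\cap U)\ \le\ w(Z^*\cap U)+\tau|X_1|.$$
Also $\tau|Z^*\cap H|\le w(Z^*\cap H)$. Hence
$$|X_1|+|Z^*\cap H|\le\mathrm{opt}/\tau\le k.$$
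Some union $I$ of $k$ groups contains both sets, and the corresponding child is faithful.

We therefore reach a faithful call with $r\le4t$. In step 1 take $X=X^*\cap R$ and $T=Z^*\cap(H\cup A')$. Faithfulness gives $A=N(X^*)\cap U$. By (1), $(Z^*\cap U)\setminus A=(B_1\cap U)\setminus A$. So the candidate contains $Z^*$, and its vertices outside $Z^*$ lie in $P\cup(A\setminus A')$.

By (2), $|A\setminus Z^*|\le|X|$, so $w(A')\ge w(A\setminus Z^*)$. Thus $w(A\setminus A')\le w(A\cap Z^*)\le\mathrm{opt}$. Lemma 4 bounds $w(P)$. □

**Theorem 2** *For every positive integer $t$, the min-weight vertex-stabilizer problem can be approximated deterministically within a factor $\max\{1,\gamma/t\}$, in time $2^{O(t)}$ times a polynomial in the input size. In particular, for every fixed $c>0$, the factor $\max\{1,\gamma/(c\log n)\}$ is achievable in polynomial time.*

*Proof* By Lemma 1, it suffices to approximate the lightest essentializer.

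If $\gamma\le4t$, enumerate all $X\subseteq C$. For each, compute a heaviest $Y\subseteq N(X)$ that is matchable into $X$, and form the essentializer $(B_1\cup N(X))\setminus Y$. The choice $X=X^*$ gives an optimal one.

Now let $\gamma>4t$. If $\mathrm{opt}=0$, the vertices of weight zero in $\tilde B$ form an essentializer, and we return it. Otherwise, one of the positive numbers $\Lambda=2^jw_v$, with $v\in\tilde B$ and $0\le j\le\lceil\log n\rceil$, satisfies $\mathrm{opt}\le\Lambda\le2\,\mathrm{opt}$.

For each of these numbers, run Algorithm 2 with $28t$ in place of $t$. Return the lightest candidate that is an essentializer, a property that can be tested by matching computations. Supersets of $Z^*$ are essentializers. So by Lemma 5 the returned weight is at most $(2+\gamma/(2t))\,\mathrm{opt}\le(\gamma/t)\,\mathrm{opt}$. □

## 4 Hardness

### 4.1 Hardness of max-weight vertex-stabilizer

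An instance of Label Cover consists of a biregular bipartite graph with sides $U$ and $W$ and no isolated vertices, alphabets $\Sigma_U$ and $\Sigma_W$, and a map $\pi_{uv}:\Sigma_U\to\Sigma_W$ for each edge $uv$. A labeling *satisfies* $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$. For every $\zeta>0$ there are alphabets of constant size for which it is NP-hard to distinguish instances where all edges can be satisfied from instances where at most a $\zeta$ fraction can [3,8,18].

**Theorem 3** *For every odd $g\ge3$ and every $\varepsilon>0$, it is NP-hard to approximate the max-weight vertex-stabilizer problem within $1+1/g-\varepsilon$. This holds with two distinct weights, on graphs whose odd cycles all have length $g$. In particular, the factor $4/3$ is optimal unless P = NP.*

*Proof* Fix a large integer $m$, and take a Label Cover instance with $\zeta=m^{-3}$. We construct a graph as follows.

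- Let $B_1=U$ and $C=U\times\Sigma_U$, and put $\gamma=|C|$. Join $(u,\alpha)$ to $u$.
- For each $v\in W$ and each function $h:\Sigma_W\to\{1,\dots,m\}$, put $\gamma|U|$ copies of the pair $(v,h)$ in $B_2$. Join them to $(u,\alpha)$ whenever $uv$ is an edge and $h(\pi_{uv}(\alpha))=1$.
- Attach a cycle of length $g$ to each vertex of $B_1$.
- Put $T=|B_2|$. Give weight $T/|U|$ to every vertex on these cycles, and weight 1 to all other vertices.

Every vertex of $C$ has more than $\gamma$ neighbors, so Lemma 3 applies. The total weight is $(g+1)T+\gamma$, and $\gamma\le T/m$.

Suppose that labels $\alpha_u$ and $\beta_v$ satisfy all edges. Let $Z$ consist of the copies of the pairs $(v,h)$ with $h(\beta_v)=1$. This set has weight $T/m$, and $\{(u,\alpha_u):u\in U\}$ is a witness for it. So the optimal value is at least $(g+1-1/m)T$.

Suppose now that no labeling satisfies more than a $\zeta$ fraction of the edges. Let $Z$ be any essentializer, with witness $X$. For $v\in W$ put
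$$L_v=\{\pi_{uv}(\alpha):(u,\alpha)\in X,\ uv\text{ an edge}\}.$$
Call $v$ *large* if $|L_v|>m^2$. Let $x$ be the fraction of large vertices in $W$, and let $y=|U\setminus Z|/|U|$.

Give each $u\in U\setminus Z$ a label $\alpha$ with $(u,\alpha)\in X$, which is possible because $u\in N(X)$. Give each $v$ with $L_v\ne\emptyset$ a uniformly random label from $L_v$, and label the other vertices arbitrarily. By biregularity, at least a $y-x$ fraction of the edges join $U\setminus Z$ to a vertex that is not large. Each of them is satisfied with probability at least $m^{-2}$. Hence $y-x\le m^2\zeta=1/m$.

If $v$ is large, the fraction of its pairs $(v,h)$ outside $N(X)$ is $(1-1/m)^{|L_v|}\le1/m$. Moreover $|N(X)\setminus Z|\le\gamma\le T/m$. So $|B_2\setminus Z|\le(1-x+2/m)T$, and
$$w(V)-w(Z)\ \le\ (g-1)T+\gamma+yT+(1-x+2/m)T\ \le\ (g+4/m)T .$$
By Lemma 1, this bounds the optimal value. The ratio between the two cases tends to $1+1/g$ as $m$ grows. □

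### 4.2 A gadget for Hall's condition

From now on we call the two sides of a bipartite graph *columns* and *rows*. A *violator* is a set $X$ of columns with $|N(X)|<|X|$. We reduce from 3-colorability of a graph $\Gamma$. After adding isolated vertices, we may assume that its vertex set is $\{0,1\}^{\ell/2}$ for an even $\ell\ge2$. This subsection proves the following.

**Lemma 6** *There is an integer constant $c_0\ge1$ with the following property. Given $\Gamma$ and an integer $1\le m\le2^\ell$, one can construct, in time $2^{O(\ell(m+\ell))}$, a bipartite graph $\mathcal H_m$ with at most $2^{c_0\ell(m+\ell)}$ vertices such that:*

(i) *if $\Gamma$ is 3-colorable, then $\mathcal H_m$ has a violator of size at most $2^{c_0\ell^2}$;*

(ii) *otherwise, every violator of $\mathcal H_m$ has size greater than $2^m$.*

Before the proof, we need a version of the expansion theorem of Kalev and Ta-Shma [14]. The argument follows their method, which builds on Kopparty [17]. We include it for completeness.

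**Lemma 7** *Let $q$ be a prime, and let $d,s,\theta$ be positive integers. Let $A\subseteq\mathbb F_q[z]$ be a set of polynomials of degree less than $d$, with $2|A|\le\theta^s$. For uniformly random $y\in\mathbb F_q$, the expected number of distinct residues of $A$ modulo $(z-y)^s$ is at least $(1-2ds\theta/q)|A|$.*

*Proof* Put $h=ds\theta$. We may assume $q>2h$ and $A\ne\emptyset$. Write $Jf=(f,f',\dots,f^{(s-1)})$.

There is a nonzero polynomial $Q_0(z,Y_0,\dots,Y_{s-1})$, of degree at most $h$ in $z$ and less than $\theta$ in each $Y_j$, such that $Q_0(z,Jf)=0$ in $\mathbb F_q[z]$ for all $f\in A$. Indeed, this imposes at most $(2h+1)|A|$ homogeneous linear equations on $(h+1)\theta^s$ unknowns.

Obtain $Q_{i+1}$ from $Q_i$ by differentiating with respect to the variable $Y_j$ of largest index that occurs in $Q_i$. Since $\theta<q$, these polynomials are nonzero, and the sequence ends with a polynomial in $z$ alone. For $f\in A$, let $i(f)\ge1$ be the least $i$ with $Q_i(z,Jf)\ne0$. Call $y$ *regular* for $f$ if it is not a root of $Q_{i(f)}(z,Jf)$. All but at most $2h$ values are regular for $f$. So it suffices to show that distinct $f,\bar f\in A$ have distinct residues whenever $y$ is regular for both.

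Suppose not. Then $Jf(y)=J\bar f(y)$. Both $i(f)$ and $i(\bar f)$ equal the least $i$ with $Q_i(y,Jf(y))\ne0$. For this $i$, let $Y_j$ be the variable used to pass from $Q_{i-1}$ to $Q_i$. Let $e$ be the order of vanishing of $f-\bar f$ at $y$, so that $j<s\le e<q$. For $j'\le j$, the derivative $(f-\bar f)^{(j')}$ vanishes at $y$ to order exactly $e-j'$. Taylor expansion now gives
$$0=Q_{i-1}(z,Jf)-Q_{i-1}(z,J\bar f)\equiv Q_i(z,J\bar f)\,(f-\bar f)^{(j)}\pmod{(z-y)^{e-j+1}}.$$
The right-hand side vanishes at $y$ to order exactly $e-j$, a contradiction. □

*Proof of Lemma 6* We call the faces of the cube $\{0,1\}^\ell$ of dimension 0, 1 and 2 *corners*, *segments* and *squares*. A corner is a pair $(u,v)$ of vertices of $\Gamma$. An assignment of pairs from $\{1,2,3\}^2$ to the corners of a face is *legal* if it obeys two rules.

- The two colors at $(u,v)$ are equal if $u=v$, and different if $uv$ is an edge of $\Gamma$.
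- Along a segment that changes $u$, the second color is constant. Along a segment that changes $v$, the first color is constant.

In a legal assignment to the whole cube, the first color depends only on $u$, the second depends only on $v$, and the two functions coincide. So such an assignment exists if and only if $\Gamma$ is 3-colorable.

*Construction.* Put
$$\kappa=4\ell^22^\ell,\qquad \eta=1/\kappa,\qquad \theta=2^\ell,\qquad s=\lceil(m+1)/\ell\rceil,\qquad d=\ell(s+1).$$
Choose a prime $q$ between $4\kappa ds\theta$ and $8\kappa ds\theta$. Since $m\le2^\ell$, we have $\log q=O(\ell)$. Identify the nine color pairs with distinct elements of $\mathbb F_q$.

A *position* is a word of length $\ell$ in which each coordinate is either a star or a pair $(b,y)\in\{0,1\}\times\mathbb F_q$. Positions with zero, one or two stars are *points*, *lines* or *planes*. There are $n_1=\ell(2q)^{\ell-1}$ lines and $n_2=\binom\ell2(2q)^{\ell-2}$ planes. Forgetting the values $y$ turns a position into a face of the cube.

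A *label* of a position with $j$ unstarred coordinates is a multilinear polynomial in variables $\xi_i$, one for each starred coordinate $i$, whose coefficients are polynomials in $\mathbb F_q[z]$ of degree at most $j(s+1)$. When the star in coordinate $i$ is replaced by $(b,y)$, we *restrict* the label by substituting
$$\xi_i=b+z(z-y)^s.$$
The result is a label of the new position, and restrictions in different coordinates commute.

Setting $z=0$ in a label and evaluating its variables at 0 and 1 assigns an element of $\mathbb F_q$ to each corner of the corresponding face. The label is *legal* if this is a legal assignment of color pairs. At $z=0$ the substitution above becomes $\xi_i=b$, so restrictions of legal labels are legal.

The graph $\mathcal H_m$ has $(\kappa+1)n_1$ columns for each plane and each legal label of it. It has $\kappa n_2$ rows for each line and each label of it. A column is adjacent to a row if the row's line lies in the column's plane and the row's label is the restriction of the column's label.

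A line or plane has at most $q^{4d}$ labels, and $d=O(m+\ell)$. The bounds on size and time follow.

*Proof of (i).* Take the multilinear extension over $\mathbb F_q$ of a legal assignment to the cube, and restrict it to every plane. The resulting labels are legal and agree on lines. Their columns form a set $X$ with $|X|=(\kappa+1)n_1n_2=2^{O(\ell^2)}$ and $|N(X)|=\kappa n_1n_2$.

*Proof of (ii).* We first show that restrictions rarely merge labels.

**Claim 1** Let $A$ be a set of at most $2^m$ labels of a line or plane. Fix a starred coordinate $i$ and a bit $b$. For uniformly random $y$, the expected number of distinct restrictions of $A$ to $(b,y)$ is at least $(1-\eta)|A|$.

*Proof* Write each label as $\varphi_0+(\xi_i-b)\varphi_1$, where $\varphi_0$ and $\varphi_1$ do not involve $\xi_i$. Its restriction is $\varphi_0+z(z-y)^s\varphi_1$.

The polynomial $\varphi_0$ has at most two coefficients $f_0,f_1\in\mathbb F_q[z]$, each of degree less than $d$. Encode it by $f=f_0+z^df_1$. The restriction determines $f$ modulo $(z-y)^s$, and distinct labels with the same $f$ have distinct restrictions.

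Let $A^{(j)}$ be the set of polynomials $f$ that arise from at least $j$ labels of $A$. For fixed $y$, each residue class yields at least as many restrictions as the largest multiplicity of an $f$ in that class. So the number of restrictions is at least the sum over $j\ge1$ of the number of residues of $A^{(j)}$. Apply Lemma 7 to each $A^{(j)}$, with degree bound $2d$, and use $\sum_j|A^{(j)}|=|A|$. □

Suppose that $X$ is a violator with $|X|\le2^m$. We show that $\Gamma$ is 3-colorable.

Give each plane the *list* of its labels that occur in $X$. Give each line the list of all restrictions of listed labels of the planes containing it. Give each point, in the same way, the restrictions of the listed labels of its lines. All listed labels are legal, and every list has size at most $2^m$.

Let $\alpha_0,\alpha_1,\alpha_2$ be the average list sizes of points, lines and planes. We have $|X|\le(\kappa+1)n_1n_2\alpha_2$ and $|N(X)|=\kappa n_1n_2\alpha_1$. Hence $\alpha_2>0$ and
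$$\alpha_1<(1+\eta)\alpha_2. \tag{3}$$

Choose independent uniform elements $y_{i,b}\in\mathbb F_q$ for $1\le i\le\ell$ and $b\in\{0,1\}$. Turn each face $F$ of dimension at most two into a position by replacing the bit $b$ in coordinate $i$ with $(b,y_{i,b})$. Let $A_F$ be the list of this position. A uniformly random face of a given dimension becomes a uniformly random position of that dimension.

For a face $F'\subset F$ of one dimension less, restriction is a map $\rho:A_F\to A_{F'}$. Define
$$\mathrm{coll}(F,F')=|A_F|-|\rho(A_F)|,\qquad \mathrm{miss}(F,F')=|A_{F'}\setminus\rho(A_F)|.$$
The value $y$ used by $\rho$ is independent of $A_F$. So Claim 1 gives $\mathbb E\,\mathrm{coll}(F,F')\le\eta\,\mathbb E|A_F|$. Averaging over faces yields $\alpha_1\ge(1-\eta)\alpha_2$ and
$$\alpha_0\ge(1-\eta)\alpha_1\ge(1-2\eta)\alpha_2.$$

Let $\mu$ be the sum of $\mathrm{miss}$ over the $\binom\ell22^\ell$ incident square–segment pairs. Let $\lambda$ be the sum of $\mathrm{coll}$ over the $\ell2^\ell$ incident segment–corner pairs. Note that $\mathrm{miss}(F,F')=|A_{F'}|-|A_F|+\mathrm{coll}(F,F')$. By (3), the average term of each sum has expectation at most $2\eta\alpha_2$. Therefore
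$$\mathbb E[2(\mu+\lambda)]\le2\ell(\ell+1)2^\ell\eta\,\alpha_2\le\tfrac34\alpha_2<\alpha_0 .$$
We can thus fix the values $y_{i,b}$ and a corner $v_0$ such that
$$|A_{v_0}|>2(\mu+\lambda). \tag{4}$$

For a corner $v$ of a face $F$, a *lift* of $a\in A_v$ to $F$ is a label in $A_F$ that restricts to $a$. Call $a$ *good* if it has at least one lift to every square at $v$ and at most one lift to every segment at $v$. Otherwise call it *bad*. A good label has exactly one lift to every segment at $v$.

**Claim 2** Summed over all corners, there are at most $2\mu+\lambda$ bad labels.

*Proof* At most $\lambda$ labels have two lifts to some segment. Now suppose that $a\in A_v$ has no lift to a square $F$ at $v$. By the definition of $A_v$, it has a lift $a'$ to some segment $e'$. Choose a segment $e\ne e'$ of $F$ at $v$, and let $F'$ be the square spanned by $e$ and $e'$.

If $a'$ is not the restriction of a label in $A_{F'}$, it is counted in $\mathrm{miss}(F',e')$. Otherwise, restricting such a label to $e$ gives a lift of $a$ that is counted in $\mathrm{miss}(F,e)$. In both cases $a$ is the restriction of a segment label counted in $\mu$. Each segment has two corners, so there are at most $2\mu$ such labels $a$. □

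Identify each corner with the set of coordinates in which it differs from $v_0$. The *parent* of $v\ne v_0$ is obtained by removing the largest element of $v$.

We propagate the labels of $A_{v_0}$ to the other corners, in order of increasing size. Start with the good labels $a\in A_{v_0}$, and put $a_{v_0}=a$. To process a corner $v$ with parent $u$, lift $a_u$ to the segment $e$ between them, and let $a_v$ be the restriction of this lift to $v$. Discard $a$ if $a_v$ is bad.

At each processed corner $u$, the map $a\mapsto a_u$ is injective on the surviving labels. To see this inductively, note that distinct labels $a_u$ have distinct lifts to $e$, and that distinct labels of $A_e$ cannot restrict to the same good label at $v$. It also follows that the number of labels discarded at $v$ is at most $\mathrm{coll}(e,v)$ plus the number of bad labels in $A_v$. By Claim 2, at most $2\mu+2\lambda$ labels are lost in total, including the bad ones at $v_0$. By (4), some $a$ survives. Fix it.

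**Claim 3** For every corner $v$ and every $i\notin v$, the lift of $a_v$ to the segment between $v$ and $v+i$ restricts to $a_{v+i}$.

*Proof* We use induction on $|v|$. If $v$ is the parent of $v+i$, this holds by definition. Otherwise let $u$ be the parent of $v$. Then $u+i$ is the parent of $v+i$.

Let $\varphi$ be a lift of $a_u$ to the square with corners $u,\ u+i,\ v,\ v+i$. Its restrictions to the two segments at $u$ are the unique lifts of $a_u$. Hence $\varphi$ restricts to $a_v$ by definition, and to $a_{u+i}$ by induction. Its restriction to the segment between $u+i$ and $v+i$ is then the unique lift of $a_{u+i}$. So $\varphi$ restricts to $a_{v+i}$ as well. The restriction of $\varphi$ to the segment between $v$ and $v+i$ is therefore the lift of $a_v$, and it restricts to $a_{v+i}$. □

By Claim 3, the labels at the two ends of every segment are restrictions of one legal label. Setting $z=0$ in all the labels $a_v$ gives a legal assignment to the whole cube. So $\Gamma$ is 3-colorable, which completes the proof of Lemma 6. □

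### 4.3 Hardness of min-weight vertex-stabilizer

The threshold $2^m$ in Lemma 6 is only a small power of the size of the gadget. To amplify it, we use the extractors of Guruswami, Umans and Vadhan [11] that extract all but a constant number of bits of entropy (see also [22, Chapter 6]).

We need only the following consequence, in which $c_1$ is an absolute constant. For all integers $p\ge2$ and $c_1<k\le p$, there is a polynomial-time computable map
$$\mathrm{Ext}:\{0,1\}^p\times\{0,1\}^{\sigma}\to\{0,1\}^{k-c_1},\qquad \sigma=O(\log^2p),$$
such that $\mathrm{Ext}(A\times\{0,1\}^\sigma)$ contains at least half of $\{0,1\}^{k-c_1}$ whenever $|A|\ge2^k$.

**Lemma 8** *Let $p\ge2$ and $0\le a\le p$ be integers, and let $|L|\le2^p$. In time $2^{O(p)}$ one can construct a bipartite graph between $L$ and a set $O$, with $2^a\le|O|\le2^{a+4}$, such that:*

- *every vertex of $L$ has degree $2^{O(\log^2p)}$;*
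- *$|N(A)|\ge2|A|$ for every $A\subseteq L$ with $|A|\le2^a$.*

*Proof* Identify $L$ with a subset of $\{0,1\}^p$. For each $k=0,\dots,a$, create a set $O_k$ of $2^{k+3}$ vertices. If $k\le c_1$, join it completely to $L$. Otherwise, let $O_k$ consist of $2^{c_1+3}$ copies of each element of $\{0,1\}^{k-c_1}$, and join $x\in L$ to all copies of all values $\mathrm{Ext}(x,\cdot)$. Let $O$ be the union of the sets $O_k$. If $2^k\le|A|<2^{k+1}$, then $A$ has at least $2^{k+2}>2|A|$ neighbors in $O_k$. □

**Lemma 9** *Given $\Gamma$ and an integer $2\le M\le2^\ell$, one can construct, in time $2^{O(M+\ell^2)}$, a vertex-weighted graph $G$ with $n\le2^{M+O(\ell^2)}$ vertices and two distinct weights, such that:*

(i) *if $\Gamma$ is 3-colorable, then $\gamma\ge2^M$ and $G$ has a vertex-stabilizer of weight at most $2^{O(\ell^4)}$;*

(ii) *otherwise, every vertex-stabilizer of $G$ has weight at least $2^M$.*

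*Proof* Put $\beta=c_0\ell$ and $a_0=0$. As long as $a_j<M$, define
$$m_j=\Big\lceil\frac{M-a_j}{\beta+1}\Big\rceil,\qquad a_{j+1}=a_j+m_j .$$
Each step multiplies $M-a_j$ by at most $1-1/(\beta+1)$. So $a_J=M$ for some $J=O(\ell\log M)=O(\ell^2)$. Since $M\ge2$, we have $J\ge2$.

We build a bipartite graph in levels $0,\dots,J-1$. A *block* of level $j$ is a copy of $\mathcal H_{m_j}$ together with one additional row, its *output*, which is adjacent to all columns of the copy. The other rows of the block are *internal*.

- Level 0 is a single block. Its output is the *target*.
- For $j\ge1$, let $L$ be the set of all columns of levels below $j$. Apply Lemma 8 to $L$ with $a=a_{j+1}$, and add the resulting set $O$ and its edges to the graph. Make each vertex of $O$ the output of a new block of level $j$.

The number of vertices in level $j$ is at most
$$2^{a_{j+1}+4}\cdot2^{\beta(m_j+\ell)+1}=2^{a_j+(\beta+1)m_j+\beta\ell+5}\le2^{M+O(\ell^2)} .$$
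So we can take $p=M+O(\ell^2)$ in Lemma 8. Then $\log p=O(\ell)$, and each column is adjacent to $2^{O(\ell^2)}$ outputs in each later level.

Call a set $X$ of columns *closed* if $N(X)$ contains the target and is matchable into $X$.

**Claim 4** If $\Gamma$ is 3-colorable, there is a closed set of size at most $2^{O(\ell^4)}$.

*Proof* To *activate* a block, add to $X$ an inclusion-wise minimal violator $X'$ of its gadget, of size at most $2^{\beta\ell}$. By minimality, $X'$ has exactly $|X'|-1$ internal neighbors, and Hall's theorem matches them to $X'\setminus\{u\}$ for any $u\in X'$. We match the output to $u$.

Activate the block of level 0. Then, for $j=1,\dots,J-1$, activate every block of level $j$ whose output is adjacent to a column already chosen. Every row of $N(X)$ belongs to an activated block and is matched there, so $X$ is closed. Each level multiplies $|X|$ by at most $2^{O(\ell^2)}$, and there are $O(\ell^2)$ levels. □

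**Claim 5** If $\Gamma$ is not 3-colorable, every closed set has size at least $2^M$.

*Proof* Let $X$ be closed, and fix a matching of $N(X)$ into $X$. Suppose that the output of a block of level $j$ is matched to a column of the same block. Internal rows have no neighbors outside their block. So the columns of $X$ in this block outnumber their internal neighbors, and they form a violator. By Lemma 6, there are more than $2^{m_j}$ of them.

We show by induction on $j$ that $X$ has at least $2^{a_{j+1}}$ columns in levels $0,\dots,j$. The target can only be matched within its own block, which settles $j=0$.

For $j\ge1$, let $A$ be the part of $X$ in levels below $j$, so that $|A|\ge2^{a_j}$. If $|A|>2^{a_{j+1}}$, we are done. Otherwise $A$ is adjacent to at least $2|A|$ outputs of level $j$. At most $|A|$ of them are matched into $A$, and the others are matched within their own blocks. Thus level $j$ contains at least $|A|2^{m_j}\ge2^{a_{j+1}}$ columns of $X$. The case $j=J-1$ is the claim. □

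To obtain $G$, give each column a private pendant neighbor, called its *guard*, and attach a triangle to the target. Guards have weight 1, and all other vertices have weight $2^M$. A nonempty set $X$ of columns is adjacent to $|X|$ guards and at least one output. By Lemma 3, the columns form the Tutte-set and the target is the only pseudonode.

Suppose that $\Gamma$ is 3-colorable. The guards of the closed set $X$ from Claim 4 form an essentializer with witness $X$. The last level has at least $2^M$ blocks, each containing a column, so $\gamma\ge2^M$. With Lemma 1, this proves (i).

Conversely, let $Z$ be an essentializer of weight less than $2^M$, with witness $X$. Then $Z$ consists of guards only. In a matching of $N(X)\setminus Z$ into $X$, each guard outside $Z$ is matched to its own column. So all rows adjacent to $X$, including the target, are matched into the set $X'$ of columns of $X$ whose guards lie in $Z$. Hence $X'$ is closed, and $|X'|\le|Z|<2^M$. By Claim 5, $\Gamma$ is 3-colorable. With Lemma 1, this proves (ii). □

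Recall that ETH implies that 3-colorability of graphs with $k$ vertices cannot be decided in time $2^{o(k)}$ [12].

**Theorem 4** *Let $x$ denote either $n$ or $\gamma$. The following hold for the min-weight vertex-stabilizer problem, even with two distinct weights.*

(i) *There is a constant $c'$ such that, assuming ETH, no polynomial-time algorithm achieves the factor $x/2^{c'(\log\log x)^4}$ on all instances with $x$ sufficiently large.*

(ii) *For every $\varepsilon>0$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}})$, no polynomial-time algorithm achieves the factor $x/2^{(\log x)^\varepsilon}$ on all instances with $x$ sufficiently large.*

*Proof* Apply Lemma 9 to a graph $\Gamma$ with $k=2^{\ell/2}$ vertices, where $\ell$ is large. There is an absolute constant $c_2$ such that, if $\Gamma$ is 3-colorable, then
$$x\ge2^M\qquad\text{and}\qquad x\cdot\mathrm{opt}<2^{M+c_2\ell^4}.$$
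Consider a polynomial-time algorithm with factor $x/\psi(x)$, where $\psi(x)\ge2^{c_2\ell^4}$ for all $x\ge2^M$. It returns a vertex-stabilizer of weight less than $2^M$ exactly when $\Gamma$ is 3-colorable. So it decides 3-colorability in time $2^{O(M+\ell^2)}$.

For (i), take $M=\lceil\sqrt k\,\rceil$. Then $\log\log x\ge\ell/4$ for $x\ge2^M$, so $c'=256c_2$ suffices. The running time is $2^{O(\sqrt k)}$, which contradicts ETH.

For (ii), take $M=\ell^{\lceil5/\varepsilon\rceil}$, which is at most $2^\ell$ for large $\ell$. Then $(\log x)^\varepsilon\ge\ell^5\ge c_2\ell^4$ for $x\ge2^M$, and the running time is quasi-polynomial in $k$. □
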